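# A dichotomy for restricted inverse optimal value problems: minimum cost flow or all of linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a feasible solution $x^0$ of a linear minimization problem and a number $K$, the restricted inverse optimal value problem asks for the nearest cost vector under which $x^0$ is optimal and costs $K$. For transportation and directed shortest path problems, it reduces to a few minimum cost flow computations. We determine how far this extends. Firstly, we show that the problem on perfect matchings is as hard as general linear programming, even under unit $l_1$ or $l_\infty$ norm on graphs of maximum degree three. Every rational polytope occurs as its set of optimal solutions, through a linear-time reduction that also preserves high-accuracy solutions. Secondly, we classify all 0-1 problems given by two finite families of local constraints. Under weighted $l_1$ norm, with or without bounds, the inverse problem is solvable in almost-linear time in five explicit cases, and it encodes every linear program in all other cases. Finally, we prove the same hardness for shortest paths in undirected graphs without negative cycles.

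## 1. Introduction

Inverse combinatorial optimization goes back to the work of Burton and Toint (1992) on shortest paths, and is surveyed by Heuberger (2004). Much of the subject follows one principle: solve the inverse problem with an algorithm for the original problem, or for a flow problem of similar size. Zhang and Liu (1996) and Ahuja and Orlin (2001) did this for network problems, and Cai and Li (1997) did it for matroid intersection.

Ahmed and Guan (2005) prescribed the optimal value instead of an optimal solution, and obtained an NP-hard problem. The *restricted* inverse optimal value problem prescribes both. Jia, Guan, Qian and Pardalos (2023) solved it under weighted $l_1$ norm for linear programs with a unimodular matrix. Their binary search calls a bounded version of the original program a logarithmic number of times. For the Hitchcock and directed shortest path problems, each call is a minimum cost flow problem. They left bounds on the new costs, and other norms, for future work.

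The first test of the principle beyond unimodular matrices is nonbipartite matching. Liu and Zhang (2003) solved the classical inverse perfect matching problem combinatorially under $l_\infty$ norm, but used the ellipsoid method under $l_1$ norm. Ventura and Eisenbrand (2003) gave a polynomial-size linear program for the optimality of a perfect matching, so the restricted problem is also solvable in polynomial time. One might expect much more. Indeed, if no value is prescribed, feasibility under bounds takes a single call for any 0-1 problem: put the costs on $x^0$ at their lower bounds and all others at their upper bounds. Bisection then handles the $l_\infty$ norm.

In this paper, we show that one prescribed value turns these easy matching problems into arbitrary linear programs (Theorem 2). We then locate the boundary exactly for 0-1 problems with local constraints (Theorem 1). Apart from three degenerate cases, the flow method covers generalized matroid intersection and closure problems, and every other class encodes all of linear programming. We also show that the shortest path problem of Jia et al. encodes all of linear programming once the graph is undirected (Theorem 3).

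Results of this type are known for two-commodity flow (Itai, 1978; Ding et al., 2022), three-way transportation (De Loera and Onn, 2006) and the local marginal polytope (Průša and Werner, 2015). We know of none for inverse matching. Our Lemma 1 uses the averaging idea of Průša and Werner. The gadget arguments in Lemma 2 and Section 4.2 are polyhedral, two-sided versions of those of Feder (2001) and McQuillan (2012). Conditions (C2)–(C4) below already appear in McQuillan's classification of approximate counting. The main new ingredient is a five-cycle gadget that adds two unknown costs, arranged so that the value constraint makes all its optimality conditions tight.

Section 2 states the main theorem and proves two preparatory lemmas. Section 3 gives the algorithm, and Section 4 gives the reductions. Section 5 treats shortest paths and two variants of inverse matching. Section 6 concludes.

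## 2. Properties of the problem (RIOV$_1$)

### 2.1. The mathematical model and the main theorem

Let $F\subseteq\{0,1\}^n$ and $x^0\in F$. The costs under which $x^0$ is optimal form the cone
$$\mathcal C=\{\bar c\in\mathbb R^n:\ \bar cx^0\le \bar cx\text{ for all }x\in F\}.$$
Given costs $c$, weights $d>0$ and a value $K$, the problem is
$$(\mathrm{RIOV}_1)\qquad \min\ \Phi(\bar c)=\sum_{j}d_j|\bar c_j-c_j|\quad\text{s.t.}\quad \bar c\in\mathcal C,\quad \bar cx^0=K.$$
The problem (BRIOV$_1$) has additional finite bounds $l\le\bar c\le u$. The problem (RIOV$_\infty$) has a maximum in place of the sum. All data are integers of absolute value at most $U$, where $U\ge2$. A vector $\bar c$ is **$\varepsilon$-feasible** if it satisfies the bounds, if any, and
$$|\bar cx^0-K|\le\varepsilon,\qquad \bar cx^0\le\min_{x\in F}\bar cx+\varepsilon .$$

A **relation** is a nonempty set $R\subseteq\{0,1\}^r$. Its edges and faces are those of its convex hull. Fix two finite sets $\Gamma_1,\Gamma_2$ of relations. An instance over $(\Gamma_1,\Gamma_2)$ has, on each **side** $i\in\{1,2\}$, pairwise disjoint ordered blocks of distinct variables. Each block on side $i$ carries a relation from $\Gamma_i$, and $F$ consists of the vectors satisfying all these relations.

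We write $\mathrm{EQ}=\{00,11\}$, $\mathrm{NEQ}=\{01,10\}$, $\mathrm{NAND}=\{00,01,10\}$, $\mathrm{EQ}_3=\{000,111\}$ and $\mathrm{ONE}_3=\{100,010,001\}$. For example, $\Gamma_1=\Gamma_2=\{\mathrm{ONE}_3\}$ expresses perfect matchings in cubic bipartite graphs. With one variable per half-edge, $\Gamma_1=\{\mathrm{ONE}_3\}$ and $\Gamma_2=\{\mathrm{EQ}\}$ express them in all cubic graphs.

Consider the following conditions, where products are Cartesian products on disjoint sets of coordinates.

- **(C1)** Every edge of every relation in $\Gamma_1\cup\Gamma_2$ is parallel to some $e_j$ or $e_j-e_k$. Such relations are the generalized matroids.
- **(C2)** Every relation in $\Gamma_1\cup\Gamma_2$ is closed under coordinatewise minimum and maximum.
- **(C3)** Every relation in $\Gamma_1\cup\Gamma_2$ is a product of relations with at most two tuples.
- **(C4)** Every relation in $\Gamma_1\cup\Gamma_2$ is a product of relations of arity at most two.
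- **(C5)** On one of the two sides, every relation is a product of unary relations.

To state the hardness results, let $P=\{y\in[0,1]^p:Ay\le b\}$, where $(A,b)$ is integral and has no zero row. Its **size** $N$ is $p$ plus the total binary length of the nonzero entries. Let $W\ge1$ bound the $l_1$ norms of the rows of $(A,b)$. A linear program with a known bound on its variables reduces to such systems by scaling and by bisection on the objective value.

**Definition 1.** An instance **encodes $P$ at level $\theta$** if there is a map $\bar c\mapsto y$, which reads $p$ fixed coordinates and subtracts fixed integers, with the following properties.

1. It is a bijection from the feasible vectors of objective at most $\theta$ onto $P$.
2. It sends every $\varepsilon$-feasible vector of objective at most $\theta+\varepsilon$ to a point violating each constraint of $P$ by $O(N^3W\varepsilon)$.

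If $\theta$ is finite, we also require that no feasible vector has objective below $\theta$.

For finite $\theta$ and nonempty $P$, the set of optimal solutions is therefore a copy of $P$. For $\theta=+\infty$ the whole feasible region is a copy of $P$, so the choice of norm is irrelevant.

**Theorem 1.** *Fix $\Gamma_1$ and $\Gamma_2$.*

*(1) If one of (C1)–(C5) holds, then (RIOV$_1$) and (BRIOV$_1$) can be solved exactly in $n^{1+o(1)}\log^{O(1)}U$ time, using $O(\log nU)$ minimum cost flow computations on networks with $O(n)$ arcs.*

*(2) Otherwise, for every $P$ one can construct in $O(N)$ time an instance of (RIOV$_1$) with weights in $\{1,2\}$ that encodes $P$ at a finite level, and an instance of (BRIOV$_1$) that encodes $P$ at level $+\infty$. Both have $n=O(N)$ and $U=O(N^2)$.*

### 2.2. Properties of linear systems

A **parallelogram system** has variables $\pi_v\in[0,1]$ for $v\in V$, two of which are fixed: $\pi_\bot=0$ and $\pi_\top=1$. Its other constraints are given by quadruples $(v_0,v_1,v_2,v_3)$, each meaning
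$$\pi_{v_0}+\pi_{v_2}=\pi_{v_1}+\pi_{v_3}. \tag{1}$$
The four positions, indexed modulo 4, are called **corners**. A variable may occupy several corners. We require each variable to occupy some corner whose two neighbours are $\bot$ and $\top$, and we fix one such corner as its **home**.

**Lemma 1.** *In $O(N)$ time one can construct a parallelogram system with $O(N)$ variables and quadruples, whose solutions project bijectively onto $P$ by $y=(\pi_1,\dots,\pi_p)$. If $\pi$ violates each constraint of the system by at most $\delta$, then $y$ violates each constraint of $P$ by $O(NW\delta)$.*

**Proof.** Consider one row. Using $\pi_\top$ for its constant, write it as an inequality between two linear forms with nonnegative integer coefficients. Let $L\ge0$ be least such that $2^L$ is at least the $l_1$ norm of the row. Expand each form in binary as a sum of terms $2^h\pi_v$.

For $h=0,\dots,L-1$, pair the terms of the form that have coefficient $2^h$, adding the term $2^h\pi_\bot$ if their number is odd. Replace each pair $2^h(\pi_v+\pi_w)$ by $2^{h+1}\pi_z$, with a new variable $z$ and the quadruple $(v,z,w,z)$. Step $h$ rounds the sum of the coefficients up to a multiple of $2^{h+1}$, so this sum never exceeds $2^L$. Hence each form ends as a single term with coefficient $2^L$, where an empty form is read as $2^L\pi_\bot$.

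The row now says $2^L\pi_v\le2^L\pi_w$. Express it by a new slack variable $z$ and the quadruple $(v,w,z,\bot)$. The number of pairs in a form is at most its number of terms plus $L$, which is linear in the size of the row.

After treating all rows, add $(\bot,\bot,\top,\top)$. For each other variable $v$, add a new variable $v'$ and the quadruple $(v,\bot,v',\top)$. This provides all home corners.

Every new variable is determined by $y$. Averages and complements stay in $[0,1]$, and a slack variable lies in $[0,1]$ exactly when its row holds. Finally, each row is a combination of $O(N)$ constraints of the system, with multipliers of absolute value at most $2^L\le2W$. This gives the error bound. □

### 2.3. Properties of Boolean relations

The **support** of an edge is the set of coordinates in which its ends differ. A two-dimensional face of a relation projects injectively onto some two coordinates. Hence it is a triangle or a parallelogram. Adjacent sides of such a parallelogram have disjoint supports, because all four vertices are 0-1 vectors.

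**Lemma 2.** *Let $R$ be a relation.*

*(a) If the coordinates are partitioned so that the support of every edge lies in one class, then $R$ is the product of its projections onto the classes.*

*(b) If no edge direction has entries of both signs, then $R$ is closed under minimum and maximum.*

*(c) If $R$ has no triangular face, then it is a product of relations with at most two tuples.*

*(d) If $R$ is not a product of relations of arity at most two, then $\mathrm{EQ}_3$ or $\mathrm{ONE}_3$ arises from $R$ by taking faces, projecting and complementing coordinates.*

**Proof.** (a) A vertex maximizes a linear function exactly when no incident edge increases it. So a maximizer of a linear function also maximizes its part on each class. Thus $R$ and the product have the same support function. They have the same convex hull, and hence the same vertices.

(b) For $x,y\in R$, let $R'$ be the face obtained by fixing the coordinates where they agree. At a coordinatewise maximal element of $R'$, every edge of $R'$ leads downward. That element is therefore the unique maximizer of the coordinate sum on $R'$. So $R'$ has only one maximal element. It dominates $x$ and $y$ and lies in $R'$, so it equals $\max(x,y)$. The minimum is symmetric.

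(c) A polytope whose two-dimensional faces are centrally symmetric is a sum of segments (Bolker, 1969). Take these segments pairwise nonparallel. Each is then a translate of an edge, so its direction vector is integral. The polytope has width at most one in each coordinate, so the segments have disjoint supports.

(d) Suppose that neither relation arises. An edge with support of size at least three yields $\mathrm{EQ}_3$, so all supports have size at most two. By parity, a triangular face has Hamming side lengths $(1,1,2)$ or $(2,2,2)$. The second type yields $\mathrm{ONE}_3$ and is excluded.

We first prove a claim: if an edge has support $\{i,j\}$ and $x_i=x_j$ on it, then $x_i\ge x_j$ holds on all of $R$, or $x_i\le x_j$ does. Complement other coordinates so that the edge is $[0,e_i+e_j]$. A two-dimensional face containing it is either a parallelogram on which $x_i=x_j$, or a triangle with third vertex $e_i$ or $e_j$. These two points cannot both lie in $R$, since the segment is an edge. So $x_i-x_j$ has one sign on all these faces. Project along the edge. The edge becomes a vertex, and these faces become its incident edges. Hence $x_i-x_j$ has that sign on all of $R$.

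By (a), there are edges with supports $\{i,j\}$ and $\{j,k\}$, where $i\ne k$. By the claim, we may complement $i$ and $j$ as needed so that $x_i=x_j$ on the first edge and $x_i\ge x_j$ on $R$. Then $x_i=1$ on the second edge. Complement $k$ if needed so that $x_j=x_k$ there. The projection $Y$ of $R$ onto $(i,j,k)$ now contains $100$, $111$, $00\kappa$ and $11\kappa$ for some $\kappa\in\{0,1\}$. Apply the claim to the second edge.

If $x_j\ge x_k$ on $R$, then $\kappa=0$, and the face $x_i=x_k$ of $Y$ is $\mathrm{EQ}_3$. If $x_j\le x_k$ on $R$, then $\kappa=1$ and
$$\{001,100,111\}\subseteq Y\subseteq\{001,100,111,000,101\}.$$
When $000\in Y$, the face $x_i+x_k=2x_j$ is $\mathrm{EQ}_3$. Otherwise the face $x_i+x_k-x_j=1$ is a triangle of type $(2,2,2)$. Every case is a contradiction. □

## 3. Solve the problem (RIOV$_1$) when one of (C1)–(C5) holds

### 3.1. The structure of the cone $\mathcal C$

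Take a digraph with some designated arcs, and consider the circulations that are nonnegative on all other arcs. We call the set of their restrictions to the designated arcs a **flow cone**. A **tension cone** is defined in the same way, with potential differences in place of circulations. Reversing a designated arc changes the sign of one coordinate, so both classes are closed under such sign changes.

**Lemma 3.** *Under any of (C1)–(C4), $\mathcal C$ is a product of flow cones and tension cones with $O(n)$ arcs in total. Under (C5), it is a product of rational cones from a finite list depending only on $\Gamma_1,\Gamma_2$. These descriptions can be found in $O(n)$ time.*

**Proof.** (C1) We use weight splitting, as Cai and Li (1997) do for matroids. Let $F_i$ be the set defined by side $i$ alone. Append the coordinate $-\sum_jx_j$. All edges of $\operatorname{conv}F_i$ then become parallel to differences of unit vectors, so it becomes an integral base polytope (Fujishige, 2005, Section 17). Two integral base polytopes have an integral intersection (Edmonds, 1970). Hence $\operatorname{conv}F=\operatorname{conv}F_1\cap\operatorname{conv}F_2$, and $\mathcal C=\mathcal C_1+\mathcal C_2$, where $\mathcal C_i$ is the corresponding cone for $F_i$.

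The edges at $x^0$ describe $\mathcal C_i$ by $O(n)$ inequalities of the forms $w_j\ge w_k$ and $\pm w_j\ge0$. Write $\bar c=w^1+w^2$ with $w^i\in\mathcal C_i$, and use the potentials $w^1_j$, $-w^2_j$ and $0$. This exhibits $\mathcal C$ as a tension cone.

(C2) A relation closed under minimum and maximum is defined by constraints $x_j\le x_k$, $x_j=0$ and $x_j=1$. Together with $0\le x\le1$, these form a totally unimodular description of $\operatorname{conv}F$. So $\mathcal C$ is generated by $O(n)$ vectors of the forms $e_k-e_j$ and $\pm e_j$. Its elements are the net inflows of nonnegative flows in a digraph with one extra root node. Adding a designated arc from each node $j$ to the root gives a flow cone.

For (C3) and (C4), complement coordinates so that $x^0=0$. This only changes signs in $\mathcal C$.

(C3) A relation with at most two tuples, one of them $0$, is closed under minimum and maximum. So the previous case applies.

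(C4) Split the relations into unary factors and binary factors that are not products. Each binary factor is now EQ, an inequality $x_j\le x_k$, or NAND. The binary factors form a multigraph of maximum degree two on the variables. Delete its NAND edges. A feasible vector stays feasible when it is set to zero outside one remaining component, so $\mathcal C$ is a product over these components. The argument for (C2) covers each component that does not contain both ends of a NAND edge.

Any other component is a path $1,\dots,L$ with NAND on $(1,L)$, and it has no unary factor. Each feasible vector on it is the sum of its maximal runs of ones, and these runs are feasible. Let $S$ contain $1$ and each $i$ for which $01$ is allowed on $(i-1,i)$. Let $T$ contain $L$ and each $j$ for which $10$ is allowed on $(j,j+1)$. A run $[i,j]$ is feasible exactly when $i\in S$, $j\in T$ and $(i,j)\ne(1,L)$.

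Write $\bar c_j=\rho_j-\rho_{j-1}$. The cone is then given by $\rho_{i-1}\le\rho_j$ for the feasible runs. The inequalities with $i\ge2$ hold exactly when there are $w_1\le\dots\le w_L$ with $\rho_{i-1}\le w_i$ for $i\in S\setminus\{1\}$ and $w_j\le\rho_j$ for $j\in T$. A second chain treats those with $j\le L-1$. This is a tension cone with $O(L)$ arcs.

(C5) The set $F$ is a product of unary relations and relations of one side, with some coordinates fixed. □

### 3.2. An algorithm to solve the problem (BRIOV$_1$)

As in Jia et al. (2023), we attach a multiplier $z$ to the value constraint:
$$(L^z)\qquad\min\{\Phi(\bar c)-z\,\bar cx^0:\ \bar c\in\mathcal C,\ l\le\bar c\le u\}.$$
The objective is separable and convex, with two linear pieces per coordinate. On a flow cone, $(L^z)$ is a minimum cost flow problem. On a tension cone, it is the dual of one. In both cases it has an integral optimal solution whenever it is feasible. For $z$ with $O(\log nU)$ bits, optimal flows and potentials can be computed in $n^{1+o(1)}\log^{O(1)}U$ time by the randomized algorithm of Chen et al. (2022).

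Under (C5), $(L^z)$ splits into linear programs of constant size. It has an integral optimum after $c,l,u,K$ are multiplied by a constant depending only on $\Gamma_1,\Gamma_2$. We assume this has been done.

**Algorithm 1.**

1. Put $z^\pm=\pm(2nU^2+1)$, and find optimal solutions $c^\pm$ of $(L^{z^\pm})$. If there are none, or if $K\notin[c^-x^0,c^+x^0]$, report infeasibility.
2. While $z^+-z^-\ge(2nU)^{-2}$, find an optimal solution $c'$ of $(L^z)$ at the midpoint $z$. If $c'x^0\le K$, replace $(z^-,c^-)$ by $(z,c')$. Otherwise replace $(z^+,c^+)$ by $(z,c')$.
3. Return a point $\bar c$ of the segment $[c^-,c^+]$ with $\bar cx^0=K$.

**Proof of Theorem 1(1).** Let $\varphi(k)$ be the optimum of (BRIOV$_1$) with prescribed value $k$. It is convex and piecewise linear on an interval. Since the subproblems have integral optima, all vertices of its graph, including the ends, are integer points. They satisfy $|k|\le nU$ and $0\le\varphi\le2nU^2$. Thus the slopes of $\varphi$ have absolute value at most $2nU^2$, and distinct slopes differ by at least $(2nU)^{-2}$.

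Step 1 therefore finds the ends of the interval. Throughout Step 2, $z^\pm$ is a subgradient of $\varphi$ at $k^\pm=c^\pm x^0$. Moreover $\Phi(c^\pm)=\varphi(k^\pm)$ and $k^-\le K\le k^+$. At termination $[z^-,z^+]$ contains at most one slope, so $\varphi$ is affine on $[k^-,k^+]$. By convexity of $\Phi$, the returned point is optimal. There are $O(\log nU)$ iterations.

For (RIOV$_1$), observe that $\mathcal C$ is generated by integer vectors with entries $O(1)$. These come from cycles, from cuts, or from the finite list in Lemma 3. If the problem is feasible, then $0$ or a multiple of one generator is feasible and has entries $O(U)$. The optimum is then $O(nU^2)$. Since $d\ge1$, we may impose bounds of order $nU^2$ and apply Algorithm 1. □

## 4. Encode linear programs when none of (C1)–(C5) holds

### 4.1. The problem on perfect matchings

Given a parallelogram system with $O(N)$ variables and quadruples, we build a graph $G=(V(G),E)$ and a perfect matching $M$.

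**Hubs.** For each variable $v$, take an even cycle $H_v$ whose edges lie alternately in and outside $M$. Its vertices are alternately called *entrances* and *exits*. Make it long enough that each edge attached below has its own hub vertex.

**Pentagons.** A pentagon consists of a cycle $q_0q_1q_2q_3q_4$ and a **stem** $rq_0$. The stem and the two **free edges** $q_1q_2$ and $q_3q_4$ belong to $M$. At each corner $i$ of each quadruple, place one pentagon. Attach it by four edges outside $M$:

- from $r$ to an exit of $H_{v_i}$;
- from $q_2$ to an entrance of $H_{v_{i+1}}$;
- from $q_4$ to an entrance of $H_{v_{i+2}}$;
- from $q_3$ to an entrance of $H_{v_{i-1}}$.

**Links.** Join an exit of $H_\bot$ to an entrance of $H_\top$, and an exit of $H_\top$ to an entrance of $H_\bot$. These two edges are outside $M$.

The graph has $O(N)$ edges, and all degrees are two or three. Define $a_e=1$ on the first link, $a_e=-1$ on the second link and on the free edges, and $a_e=0$ elsewhere. Let $E_0$ be the set of free edges, and put $f=|E_0|$. Then $a(M)=-f$.

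For a solution $\pi$ of the system, let $c^\pi$ agree with $a$ outside $E_0$. In the pentagon at corner $i$, put
$$c^\pi(q_1q_2)=\pi_{v_i}-\pi_{v_{i+1}},\qquad c^\pi(q_3q_4)=\pi_{v_i}-\pi_{v_{i-1}}. \tag{2}$$
These values lie in $[-1,1]$. One free edge at the home corner of $v$ has cost $\pi_v-\pi_\bot=\pi_v$. We call it the **output edge** of $v$.

**Lemma 4.** *Every perfect matching of $G$ has cost $0$ under $c^\pi$.*

**Proof.** The eight values (2) of a quadruple sum to zero, so $c^\pi(M)=0$. It remains to show that all perfect matchings have the same cost.

Let $B$ consist of all entrances and all vertices $r$. The components of $G-B$ are single exits and five-cycles, and $M$ matches them bijectively with $B$. All of them are odd. Hence every perfect matching joins each component to exactly one vertex of $B$, and uses every vertex of $B$ in this way.

Give potential $\pi_v$ to the entrances of $H_v$ and to the vertices $r$ attached to $H_v$. Every edge at an exit of $H_v$ costs the potential of its other end minus $\pi_v$.

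Now consider the five-cycle at corner $i$, and let $\alpha,\beta$ be the two costs in (2). If the matching leaves the cycle at $q_0,q_2,q_3$ or $q_4$, then its edges meeting the cycle cost $\alpha+\beta$, $\beta$, $\alpha$ or $0$, respectively. By (1), these four numbers equal
$$\pi_{v_i}-\pi_{v_{i+2}},\qquad\pi_{v_{i+1}}-\pi_{v_{i+2}},\qquad\pi_{v_{i-1}}-\pi_{v_{i+2}},\qquad\pi_{v_{i+2}}-\pi_{v_{i+2}}.$$
So each component contributes the potential of its partner in $B$, minus a constant of its own. The total does not depend on the matching. □

The converse needs only the one-sided conditions
$$\bar c_e\ge a_e\ \ (e\in M),\qquad \bar c_e\le a_e\ \ (e\notin M). \tag{3}$$

**Lemma 5.** *Suppose that $\bar c$ satisfies (3) and is $\varepsilon$-feasible for the solution $M$ and the value $K=0$. Let $\pi_v$ be its entry on the output edge of $v$. Then $\pi$ violates each constraint of the system by $O(N\varepsilon)$. If $\varepsilon=0$, then $\bar c=c^\pi$.*

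**Proof.** Put $\sigma_e=|\bar c_e-a_e|$ for $e\notin E_0$, and $\sigma_e=0$ on $E_0$. We define a digraph $D$ on the variables, with a **gain** $g$ on each arc. Let $\alpha=\bar c(q_1q_2)$ and $\beta=\bar c(q_3q_4)$ in the pentagon at corner $i$. This pentagon gives three arcs.

| Arc | Route through the pentagon | Gain |
|---|---|---|
| $v_i\to v_{i+1}$ | $r\,q_0\,q_1\,q_2$ | $\alpha$ |
| $v_i\to v_{i-1}$ | $r\,q_0\,q_4\,q_3$ | $\beta$ |
| $v_i\to v_{i+2}$ | $r\,q_0\,q_1\,q_2\,q_3\,q_4$ | $\alpha+\beta$ |

The links give an arc $\bot\to\top$ of gain $-1$ and an arc $\top\to\bot$ of gain $1$.

Inside a hub, every entrance is joined to every exit by an alternating path that begins and ends in $M$. Hence each simple directed cycle $Z$ of $D$, including a loop, lifts to an $M$-alternating cycle $\hat Z$ of $G$. By (3), exchanging along $\hat Z$ lowers the cost of $M$ by $g(Z)+\sigma(\hat Z)$. The hubs are alternating cycles too. Therefore
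$$g(Z)+\sigma(\hat Z)\le\varepsilon,\qquad \sigma(H_v)\le\varepsilon. \tag{4}$$

The arcs of $D$ split into $O(N)$ **opposite pairs**. There is one pair for each two corners of a quadruple, and one for the links. Each pair is a two-cycle or two loops.

Sum the first inequality of (4) over all these cycles, and add three times the second inequality for every hub. The gains sum to $2\bar c(E_0)$. Each stem lies on three routes, and every other edge outside the hubs is used at least once. Thus
$$2\bar c(E_0)+3\sigma(M)+\sigma(E\setminus M)\le O(N\varepsilon).$$
The value constraint gives $\bar c(E_0)+\sigma(M)=\bar c(M)\ge-\varepsilon$. Subtracting twice this inequality yields $\sigma(E)=O(N\varepsilon)$. Consequently $\bar c(E_0)\ge-O(N\varepsilon)$.

Each opposite pair has gain at most $2\varepsilon$, and their total gain is $2\bar c(E_0)$. So each pair has gain $O(N\varepsilon)$ in absolute value. A closed walk of at most three arcs has gain at most $3\varepsilon$ by (4), and so does the opposite walk. Hence its gain is also $O(N\varepsilon)$ in absolute value.

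By definition, $\pi_v$ is the gain of an arc $v\to\bot$. For any arc $v\to w$, the closed walk $v\to w\to\bot\to v$ now gives
$$g(v\to w)=\pi_v-\pi_w\pm O(N\varepsilon). \tag{5}$$
The following statements therefore hold up to $O(N\varepsilon)$.

- We have $\pi_\bot=0$, since it is the gain of a loop. The links then give $\pi_\top=1$.
- The third gain of a pentagon is the sum of the other two. By (5), this is equation (1).
- In the home quadruple of $v$, the arcs $v\to\top$ and $\bot\to v$ each have the cost of one free edge as gain. These costs are at least $-1$, so $0\le\pi_v\le1$.

When $\varepsilon=0$, we have $\sigma=0$, and (5) gives (2). □

**Theorem 2.** *For every $P$, one can construct in $O(N)$ time a graph of maximum degree three with $O(N)$ edges and a perfect matching $M$, together with the following instances. All have unit weights, $K=0$ and $U=2$.*

1. *An instance of (RIOV$_1$) that encodes $P$ at level $f$.*
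2. *An instance of (RIOV$_\infty$) that encodes $P$ at level $1$.*
3. *An instance of (BRIOV$_1$) that encodes $P$ at level $+\infty$.*

**Proof.** Build $G$ from the system of Lemma 1, and read $y$ from the output edges.

For the first instance take $c=a$. Every $\bar c$ satisfies
$$\|\bar c-a\|_1=f+\bar c(M)+2\sum_{e\in M}(a_e-\bar c_e)^++\sum_{e\notin M}|\bar c_e-a_e|. \tag{6}$$
So a feasible vector has objective at least $f$, and equality implies (3). Each $c^\pi$ has objective $f$.

For the second instance take $c=a+1$ on $M$ and $c=a-1$ outside $M$. Objective at most $1$ implies (3), and each $c^\pi$ has objective exactly $1$.

For the third instance take $c=a$, fix $\bar c=a$ outside $E_0$, and impose the bounds $[-1,1]$ on $E_0$. These bounds imply (3), and each $c^\pi$ satisfies them.

By Lemmas 4 and 5, in each case the feasible vectors of objective at most the stated level are exactly the vectors $c^\pi$. Lemma 1 gives the required bijection.

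Now take an $\varepsilon$-feasible vector whose objective exceeds the level by at most $\varepsilon$. In each case it violates (3) by $O(\varepsilon)$ per coordinate. Moving the violating coordinates to $a$ gives an $O(N\varepsilon)$-feasible vector satisfying (3). Lemmas 5 and 1 then give the error $O(N^3W\varepsilon)$. □

The original problem on these graphs is easy for all costs. By the proof of Lemma 4, contracting the five-cycles turns it into a bipartite matching problem.

**Example 1.** The quadruples $(v,\bot,w,\top)$, $(v,\bot,v,w)$ and $(\bot,\bot,\top,\top)$ have the unique solution $\pi_v=\frac13$, $\pi_w=\frac23$. The graph has twelve pentagons, so the unit $l_1$ instance has optimum $f=24$. In its unique optimal solution, the four pentagons of the second quadruple have free costs $(\frac13,-\frac13)$, $(-\frac13,-\frac13)$, $(-\frac13,\frac13)$ and $(\frac13,\frac13)$.

### 4.2. The problem on general local constraints

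Call a relation $R$ **available on side $i$** if it has a gadget of the following kind. The gadget is an instance over $(\Gamma_1,\Gamma_2)$ with an integer vector $w$ and distinct terminal variables. No terminal lies in a block of the other side. The $w$-minimal feasible points project onto $R$ at the terminals.

The relations of $\Gamma_i$ are available on side $i$. Projections of available relations are available. So are their faces: replace $w$ by a large multiple of $w$ plus a linear function defining the face.

Gadgets can also be substituted. Suppose a nonempty instance uses, on each side, relations available on that side. Replace every block by its gadget, and add up the vectors $w$. The condition on terminals makes the result an instance over $(\Gamma_1,\Gamma_2)$. All gadgets can be at their minima simultaneously, so the $w$-minimal points project onto the original feasible set.

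**Lemma 6.** *If none of (C1)–(C5) holds, then EQ, NEQ and $\mathrm{ONE}_3$ are available on both sides.*

**Proof.** Call EQ and NEQ *wires*. Projecting an edge onto two coordinates of its support gives EQ if the two entries of its direction have the same sign, and NEQ otherwise.

Since (C5) fails, Lemma 2(a) gives a wire on each side. Since (C1) fails, EQ is available on some side. Since (C2) fails, Lemma 2(b) gives NEQ on some side. Consider a chain of three wires on sides $i$, $3-i$, $i$, whose outer wires are equal. It realizes the middle wire on side $i$. Hence both wires are available on both sides.

Attaching a wire of the other side to every coordinate moves a relation to that side, with any chosen coordinates complemented. Thus availability is independent of the side and is preserved by complementation.

Since (C4) fails, Lemma 2(d) gives $\mathrm{ONE}_3$ or $\mathrm{EQ}_3$. Suppose it gives $\mathrm{EQ}_3$. Since (C3) fails, Lemma 2(c) gives a triangular face. Projecting this face injectively onto two coordinates and complementing gives NAND. Take three $\mathrm{EQ}_3$ blocks on side 1, and join them pairwise by NAND blocks on side 2. The three remaining coordinates realize $x_1+x_2+x_3\le1$, which has $\mathrm{ONE}_3$ as a face. □

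**Proof of Theorem 1(2).** Take $G$ and $M$ from Theorem 2, with one variable per half-edge. Put NEQ or $\mathrm{ONE}_3$ at each vertex on side 1, and EQ on each edge on side 2. Substitute the gadgets of Lemma 6. We obtain a set $F$ with $O(N)$ variables and a vector $w$ with entries $O(1)$, such that the $w$-minimal points project onto the perfect matchings of $G$. Extend $M$, gadget by gadget, to a $w$-minimal point $x^0$.

Choose one half-edge of each edge. For $\gamma\in\mathbb R^E$, let $\hat\gamma$ equal $\gamma$ on the chosen variables and $0$ elsewhere. Put
$$\Lambda=2|E|+1,\qquad c=\Lambda w+\hat a,\qquad K=\Lambda wx^0.$$
If $\|\gamma\|_\infty\le1$, then every minimizer of $\Lambda w+\hat\gamma$ is $w$-minimal. For such $\gamma$, the vector $\Lambda w+\hat\gamma$ is $\varepsilon$-feasible exactly when $\gamma$ is $\varepsilon$-feasible in $G$.

For (BRIOV$_1$), allow precisely the vectors $\Lambda w+\hat\gamma$ with $\gamma$ within the bounds of Theorem 2(3). The claim follows.

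For (RIOV$_1$), give weight $1$ to the chosen variables and weight $2$ to the others. Write any $\bar c$ as $\Lambda w+\hat\gamma+\eta$, where $\eta$ vanishes on the chosen variables. By (6),
$$\Phi(\bar c)=\|\gamma-a\|_1+2\|\eta\|_1\ \ge\ f+(\bar cx^0-K)+\|\eta\|_1.$$
So feasible vectors have objective at least $f$, and the vectors $\Lambda w+\widehat{c^\pi}$ attain it. If $\bar c$ is $\varepsilon$-feasible with $\Phi(\bar c)\le f+\varepsilon$, then $\|\eta\|_1\le2\varepsilon$. Every perfect matching extends to a $w$-minimal point, so $\gamma$ is $3\varepsilon$-feasible in $G$. Also $\|\gamma-a\|_1\le f+\varepsilon$. Theorem 2(1) now gives both properties of Definition 1, the first by taking $\varepsilon=0$. □

In particular, Theorem 1(2) applies whenever $\Gamma_2=\{\mathrm{EQ}\}$ and $\Gamma_1$ contains a ternary relation that has more than two tuples, is not a product, and violates (C2). This covers matchings, 2-factors, edge covers and $T$-joins in cubic graphs.

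**Corollary 1.** *Consider any problem in Theorem 1(2) or Theorem 2.*

*(a) It has instances with $U=n^{O(1)}$ whose unique optimal solution needs $\Omega(n^2)$ bits when written as a list of fractions.*

*(b) Let $\tau\ge1$. Suppose that on feasible instances one can find an $\varepsilon$-feasible vector, with objective at most the optimum plus $\varepsilon$, in time $n^\tau\log^{O(1)}(nU/\varepsilon)$. Then for every nonempty $P$, one can find a point violating its constraints by at most $\varepsilon$ in time $N^\tau\log^{O(1)}(NW/\varepsilon)$.*

**Proof.** For (a), encode the equations $3y_1=1$ and $3y_{i+1}=y_i$ for $i<p$. Then $n=O(p)$, and the output coordinates have denominators $3,\dots,3^p$. For (b), run the algorithm with accuracy of order $\varepsilon/(N^3W)$. □

Part (a) separates the two cases of Theorem 1 unconditionally. Part (b) shows that the difficulty persists when the output is short. Weighted matching takes $O(n^{3/2}\log nU)$ time on graphs with $n$ edges (Duan et al., 2018). So a nearly linear-time reduction of the inverse problem to polylogarithmically many matching problems would solve every such $P$ to high accuracy in about $N^{3/2}$ time. We know of no subquadratic algorithm even for general sparse linear equations.

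## 5. Applications to shortest path and inverse matching problems

### 5.1. The problem on undirected shortest paths

Jia et al. (2023) treat directed networks without negative cycles, and allow lengths of either sign. We now consider the same problem in an undirected graph, where $F$ is the set of simple $s$–$t$ paths.

**Theorem 3.** *For every $P$, one can construct in $O(N)$ time an instance of (RIOV$_1$) on undirected shortest paths that encodes $P$ at a finite level. It has $O(N)$ edges, $U=O(N)$, and no negative cycle. The conclusion holds whether or not negative cycles are forbidden for the new lengths.*

**Proof.** Start from the system of Lemma 1, and add one new variable $w$ for each quadruple. For each variable $v$, old or new, take an entrance $v^-$ and an exit $v^+$, joined by a hub edge in a matching $M$. Add the edges $sv^-$ and $v^+t$.

For each quadruple $(v_0,v_1,v_2,v_3)$ with its new variable $w$, add a link $w^+v_0^-$. Add also one pentagon, attached as at corner $0$ of $(w,v_1,v_2,v_3)$. Finally add the edge $st$, which is the prescribed path. The matching $M$ consists of the hub edges and the three matching edges of each pentagon. It covers every vertex except $s$ and $t$.

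Let the graph have $m$ edges, and put $\Lambda=m+1$ and $K=\Lambda+1$. To costs $\gamma$ we associate the lengths $\Lambda+\gamma_e$ outside $M$ and $-\Lambda-\gamma_e$ on $M$. The initial lengths $c$ come from cost $1$ on $st$ and on all edges $q_1q_2$, $q_3q_4$, and cost $0$ elsewhere. The **free edges** are now the edges $q_1q_2$ and $q_3q_4$, the edges $sv^-$ with $v\ne\bot$, and the edges $v^+t$ with $v\ne\top$.

Define $D$ as in Lemma 5, with an arc $w\to v_0$ of gain $0$ for each link. All arcs lead from new variables to old ones, so $D$ is acyclic. After traversing $v^-v^+$, an alternating path or cycle must go to $t$, take a link, or follow one of the three routes through a pentagon. An alternating cycle with no hub edge would lie in one pentagon, whose only cycle is odd. Hence there is no alternating cycle. The alternating $s$–$t$ paths form a family $\mathcal A$ of size $O(N)$: the edge $st$, one path for each variable, and one path for each arc of $D$.

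Suppose $\|\gamma\|_\infty\le1$. Every cycle has more edges outside $M$ than in $M$, so its length is at least $\Lambda-m>0$. On an $s$–$t$ path outside $\mathcal A$ the excess is at least two, so its length is at least $2\Lambda-m=K$. In particular, $c$ has no negative cycle.

Let $\mu_e\ge1$ count the paths of $\mathcal A$ through $e$. Put $d_e=\mu_e$ on free edges and $d_e=\mu_e+1$ on the others. With $\theta=\sum_{Q\in\mathcal A}(K-c(Q))$, every length vector $\bar c$ satisfies
$$\Phi(\bar c)-\theta=\sum_{Q\in\mathcal A}(\bar c(Q)-K)+2\sum_e\mu_e(c_e-\bar c_e)^++\sum_{e\text{ not free}}|\bar c_e-c_e|. \tag{7}$$
Thus a feasible vector has objective at least $\theta$. Equality means that all paths of $\mathcal A$ have length $K$, no length has decreased, and only free edges have changed.

Assume equality, and put $\pi_v=\bar c(sv^-)-\Lambda$. The path of the variable $v$ gives $\bar c(v^+t)-\Lambda=1-\pi_v$. Hence $0\le\pi_v\le1$, $\pi_\bot=0$ and $\pi_\top=1$. The path of an arc $w\to v$ with gain $g$ has length $\Lambda+\pi_w-g+1-\pi_v$, so $g=\pi_w-\pi_v$. The link gives $\pi_w=\pi_{v_0}$, and the pentagon then gives (1). So $\pi$ solves the system, and it determines $\bar c$.

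Conversely, these formulas turn any solution $\pi$ into costs in $[-1,1]$. Their lengths have no negative cycle, are feasible, and make the right side of (7) zero.

Finally, let $\bar c$ be $\varepsilon$-feasible with $\Phi(\bar c)\le\theta+\varepsilon$. Each path term in (7) is at least $-2\varepsilon$, so every term is $O(N\varepsilon)$ in absolute value. All the relations above then hold up to $O(N\varepsilon)$, and Lemma 1 gives the error bound. □

### 5.2. Classical and integral inverse matching

With weights, the hardness under $l_1$ norm does not need the value constraint.

**Corollary 2.** *For every nonempty $P$, there is an instance of the classical inverse perfect matching problem under weighted $l_1$ norm whose optimal solutions project bijectively onto $P$. It has $O(N)$ edges, maximum degree three and weights $O(N)$.*

**Proof.** Use $G$ and $M$ from Section 4.1. Give the free edges cost $1$ and weight $2$. Give the other edges cost $a_e$ and weight $2f$. Let $M$ be optimal under $\bar c$, and define $\sigma$ as in Lemma 5.

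The opposite pairs yield at most $\frac32f+2\le2f-1$ cycles $Z$. Even without (3), each satisfies $g(Z)\le\sigma(E)$. Hence $2\bar c(E_0)\le(2f-1)\sigma(E)$, and
$$\Phi(\bar c)\ge2f-2\bar c(E_0)+2f\sigma(E)\ge2f+\sigma(E).$$
Each $c^\pi$ attains $2f$. Conversely, objective $2f$ forces $\sigma=0$, $\bar c(E_0)=0$, and $\bar c\le1$ on $E_0$. Every opposite pair then has gain zero, so $\bar c\ge-1$ on $E_0$. By Lemma 5, $\bar c=c^\pi$ for a solution $\pi$. □

Integral versions of inverse problems were studied by Ahmadian et al. (2018). Our construction also applies to them.

**Corollary 3.** *If $\bar c$ must be integral, then the problems in Theorem 2 and Corollary 2 are NP-hard.*

**Proof.** It is NP-complete to decide whether a system of equations $y_i+y_j+y_k=1$ has a 0-1 solution (Schaefer, 1978). Express each equation by the quadruples $(i,z,j,\bot)$ and $(z,\bot,k,\top)$, with a new variable $z$. Add home corners as in Lemma 1, and build $G$. The feasible vectors of objective at most the stated level are the vectors $c^\pi$. Such a vector is integral exactly when $\pi$ is a 0-1 vector. □

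## 6. Conclusions and further research

We classified the restricted inverse optimal value problem under weighted $l_1$ norm, with and without bounds, for all pairs of finite families of Boolean constraints. Binary search with minimum cost flows solves it in almost-linear time under (C1)–(C5). In every other case it encodes arbitrary linear programs at linear size. The same is true of perfect matchings under unit $l_1$ and $l_\infty$ norms, and of undirected shortest paths.

Three questions remain. Our hardness proofs for matching use either a prescribed value or unequal weights, so they do not settle the classical inverse problem under unit $l_1$ norm. Our graphs are not planar, and planar instances may admit faster algorithms. Finally, Theorem 1 concerns 0-1 variables, and a classification over larger integer domains would be of interest.
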